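# ON THE COMPLEXITY OF DISTRIBUTIONS WHICH WITNESS DEPENDENCE IN CHAIN GRAPHS

Claude

*Autonomous unpublished manuscript*

A *witness* for an independency statement which a chain graph (CG) does not display is a discrete distribution that is Markovian with respect to the graph, in the Lauritzen–Wermuth–Frydenberg sense, and violates the statement. Witnesses always exist, and for undirected and directed acyclic graphs they can be built on a tree. We ask how simple a witness can be for a general CG.

Call a node *inner* if it lies in the region of a complex but not at an end of that region. If a CG has $m$ inner nodes, then every undisplayed statement has a strictly positive witness of treewidth at most $m+2$. This is optimal in the worst case up to a constant factor. We construct CGs with $7m+3$ nodes, $m$ of them inner, in which every witness of a certain statement has treewidth $\Omega(m)$ and needs junction tree tables of size $2^{\Omega(m)}$, even with hidden variables. For CGs with $n$ nodes and any fixed $\varepsilon>0$, it is NP-hard to tell whether some witness has treewidth at most 2 or all witnesses have treewidth at least $n^{1-\varepsilon}$. Finally, for elementary statements, the least number of interacting variables in a strictly positive witness can be approximated in polynomial time within the factor 2 and, unless P = NP, within no smaller constant factor.

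*AMS subject classifications.* Primary 62H22; secondary 68R10, 68Q17.

*Key words and phrases.* Chain graph, conditional independence, c-separation, completeness, complex, treewidth.

## 1. Introduction

A graphical criterion for conditional independence is *complete* if every statement it rejects fails in some Markovian distribution. We call such a distribution a *witness*. Geiger and Pearl constructed witnesses for *undirected graphs* (UGs) on a single path [7], and for *directed acyclic graphs* (DAGs) on a path with some descending paths attached [6]. In both cases treewidth 2 suffices. Hence the classic criteria stay complete if one admits only distributions with very small junction trees.

*Chain graphs* (CGs) were introduced by Lauritzen and Wermuth [12], and their Markov property was studied by Frydenberg [4]. Completeness was proved by Studený and Bouckaert [17] by means of *c-separation*. They found that their criterion cannot be restricted to paths ([17], Example 4.1), and they noted that the subgraph carrying their witness may have to contain cycles ([17], Subsection 5.1). Later Peña [14], extending the result of Meek [13] for DAGs, showed that on prescribed nontrivial state spaces almost every strictly positive Markovian distribution is a witness for all rejected statements at once. The criterion itself can be tested by a local propagation algorithm [16]; see [10] for a recent formulation.

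These results do not say whether the cycles are a minor feature of one construction or a real property of CG models. *Does every rejected statement have a structurally simple witness?* We know of no earlier treatment of this question. We show that the answer is positive if all complexes have degree at most 2. With complexes of degree 3 it is negative in a strong sense: every witness may have treewidth linear in the number of nodes, whatever its state spaces are and whether or not it is strictly positive.

Several ideas are borrowed. The extremal choice of a route adapts the minimal complexity principle of [17], and our lower bounds are built from copies of the crossing in Example 4.1 of that paper. Obtaining lower bounds from balanced partitions of the variables is a standard method in communication complexity and knowledge compilation [2]. Our first reduction resembles the one for paths avoiding forbidden pairs [5]. The second amplifies a gap by substituting an instance into itself, as is done for longest paths [9] and for paths with few labels [8].

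Section 2 fixes terminology. In Section 3 we unfold a dependence into a tree and obtain the upper bound on treewidth. Section 4 contains the lower bound. Section 5 deals with the problem of finding a simple witness. The Appendix (Section 6) justifies the choice of the route used in Section 3. The main theorems are collected and discussed in the Conclusions (Section 7).

## 2. Preliminaries

CONVENTION 1. Juxtaposition of sets denotes their union, and a node is identified with its singleton. All state spaces are finite. The letter $t$ denotes an *elementary triplet* $\langle a,b|Z\rangle$, where $a,b$ are distinct nodes outside $Z$.

### 2.1. Graphical concepts

We consider graphs over a finite set $N$ whose edges are *lines* $u-v$ and *arrows* $u\to v$. A *route* is a sequence of consecutively adjacent nodes, and a *path* is a route without repeated nodes. A route is *descending* if it traverses all its arrows forwards. The graph is a CG if no closed descending route contains an arrow.

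The *components* of a CG are the maximal sets connected by lines. We write $\mathrm{pa}(C)$ for the set of nodes sending an arrow into a component $C$. The set $\mathrm{an}(S)$ of *ancestors* of $S$ consists of the nodes having a descending route to $S$, including the nodes of $S$. A set is *ancestral* if it contains its ancestors. The subgraph induced by $U$ is denoted by $G_U$.

A *complex* of *degree* $k\ge1$ is an induced subgraph
$$p\to u_1-\cdots-u_k\leftarrow q .$$
Its *region* is $u_1,\dots,u_k$. A node of $G$ is *inner* if it is one of $u_2,\dots,u_{k-1}$ for some complex. Thus $G$ has no inner node iff all its complexes have degree at most 2. This holds for all UGs and DAGs.

A *section* of a route is a maximal subroute consisting of lines; it may be a single node. An end of a section is a *head-terminal* if the adjoining arrow of the route points to it, and a *tail-terminal* otherwise. In particular, the ends of the route are tail-terminals. A section with two head-terminals is *head-to-head*. A route or section is *hit* if it meets $Z$, and *free* otherwise.

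A *slide* to $u$ is a path $v_1\to v_2-\cdots-v_k=u$, $k\ge2$. A route is *active* if

- every head-to-head section has a descending route to $Z$, and
- every other section is free or has a free slide to each of its tail-terminals.

A route which is active in a subgraph is active in the whole graph. A *trail* is a route with no repeated arrow and no node repeated within a section.

### 2.2. Markovian distributions

The *moral graph* of a CG is obtained by joining any two parents of a common component and forgetting directions. A triplet $\langle X,Y|Z\rangle$ is *represented* in $G$ if $Z$ separates $X$ from $Y$ in the moral graph of $G_{\mathrm{an}(XYZ)}$. A distribution is *$G$-Markovian* if $X\perp\!\!\!\perp Y\mid Z$ for every represented triplet.

Two consequences of this definition will be used for arbitrary $G$-Markovian distributions. First, pairwise disjoint ancestral sets are mutually independent. Second, if the components are ordered so that all arrows point forwards, then each component is independent of the preceding ones given its parents.

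A *witness* for $t$ in $G$ is a $G$-Markovian distribution violating $t$. The following two lemmas are known.

LEMMA 2.1 ([17], Lemma 4.1, Consequences 4.1 and 5.2). *The following conditions are equivalent: $t$ is not represented in $G$; there is an active route from $a$ to $b$; there is an active trail from $a$ to $b$; $t$ has a strictly positive binary witness.*

{The route criterion holds for sets as well. So if $\langle X,Y|Z\rangle$ is not represented, then neither is $\langle a,b|Z\rangle$ for some $a\in X$, $b\in Y$, and a witness for the latter violates the former.}

A *family* based in a component $C$ is a nonempty set of pairwise adjacent nodes of $C$, together with some nodes which are parents of all of them.

LEMMA 2.2 ([4], Theorem 4.1; see also [11]). *A strictly positive distribution is $G$-Markovian iff it is a product, over the components $C$, of conditional distributions of $x_C$ given $x_{\mathrm{pa}(C)}$, each of which is a product of functions of families based in $C$ and a normalizing function of $x_{\mathrm{pa}(C)}$.*

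### 2.3. Width and size

The *width* of a distribution $P$ over $N$ is the least treewidth of an UG $K$ over $N$ such that $P$ is $K$-Markovian. The graph $K$ need not be related to $G$. In particular, the width is a lower bound for the treewidth of the moral graph of every DAG or CG for which $P$ is Markovian.

We use a standard separator property.

LEMMA 2.3 ([3], Chapter 7). *Given a tree decomposition of an UG and $m$ marked nodes, there is a bag $S$ such that the nodes outside $S$ can be divided into two sets with no edge between them, each containing at most $2m/3$ marked nodes.*

A variable is *idle* in $P$ if it is independent of the set of all other variables. The *size* of $P$ is the number of variables which are not idle. For a triplet $t$ not represented in $G$, we denote by $s(G,t)$ the least size of a strictly positive witness.

## 3. Witnesses of small width

### 3.1. Outline of the method

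We choose a route whose head-to-head sections are regions of complexes. Such a route can cross itself only at inner nodes. Giving each crossing two copies of its node produces a tree. We take a witness on that tree and then join the two copies into one variable with four states.

### 3.2. The choice of a route

A route is *admissible* if all its hit sections are head-to-head. A *downroute* for a free head-to-head section is a descending path from that section to $Z$. An admissible route is active in every subgraph containing it together with a downroute for each of its free head-to-head sections.

The following summary is proved in the Appendix.

SUMMARY 3.1. *If $t$ is not represented in $G$, then there are an admissible route $\rho$ from $a$ to $b$ and a downroute for each of its free head-to-head sections such that:*

*(a) every head-to-head section forms a complex with its two adjoining arrows;*

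*(b) every node occurs in $\rho$ at most twice, and if it occurs twice, then once in a hit section and once in a section which is not head-to-head;*

*(c) a node $u$ which occurs twice is inner, or its occurrences are the ends of a subroute $u\leftarrow p\to u$;*

*(d) the downroutes are pairwise disjoint, and each meets $\rho$ only in its first node.*

### 3.3. Unfoldings

An *unfolding* of $t$ in $G$ is a CG $T$ with a map $f$ from its nodes to $N$ such that:

- the underlying graph of $T$ is a tree, and at most two arrows enter each component;
- $f$ sends lines to lines and arrows to arrows of the same direction;
- every node of $G$ has at most two preimages;
- $\langle\tilde a,\tilde b|f^{-1}(Z)\rangle$ is not represented in $T$ for some preimages $\tilde a,\tilde b$ of $a,b$.

A node with two preimages is *double*.

EXAMPLE 3.1. Let $G$ consist of the edges of the route
$$a\to c-d-c'\leftarrow q\to g\leftarrow d\to b,$$
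and let $Z=\{c,c',g\}$. Up to notation, this is the route of Example 4.1 in [17]. Regarding the two occurrences of $d$ as different nodes gives an unfolding. Its only double node is the inner node $d$.

LEMMA 3.1. *Every triplet $t$ not represented in $G$ has an unfolding whose double nodes are inner.*

PROOF. Take the route $\rho$ from Summary 3.1. Form a path with one node for each position of $\rho$, keeping the types of edges, and attach the downroutes. This is a tree with at most two arrows entering each component.

In every subroute $u\leftarrow p\to u$, identify the two copies of $u$ and the two copies of the arrow. The result $T$ is still a tree. By (b), one of the two identified copies belongs to a section which is not head-to-head. The identified arrow is the only arrow entering that section. Hence no component acquires a third entering arrow.

By (b)–(d), the natural map from $T$ to $G$ has at most two preimages at each node, and two only at inner nodes. The copy of $\rho$ in $T$ is admissible and has its downroutes, so it is active. □

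LEMMA 3.2. *If $t$ has an unfolding with $j$ double nodes, then it has a strictly positive witness of width at most $j+2$, with four states at the double nodes and two states elsewhere.*

PROOF. By Lemma 2.1 there is a strictly positive binary witness $Q$ for $\langle\tilde a,\tilde b|f^{-1}(Z)\rangle$ in $T$. Define $P$ by letting the variable at $v\in N$ be the tuple of the variables at its preimages. If $v$ has no preimage, use a new independent fair bit. Then $P$ is strictly positive and violates $t$.

The map $f$ sends each component of $T$ into a component $C$ of $G$, its parents into $\mathrm{pa}(C)$, and its families to families based in $C$. For each $C$, multiply the conditional distributions of all components mapped into $C$ and the distributions of the new bits in $C$. This gives a factorization of $P$ as in Lemma 2.2. Hence $P$ is $G$-Markovian.

The moral graph of $T$ has one additional edge for each component with two parents. The tree path between these parents consists of the two entering arrows and of lines of that component. Such paths are edge-disjoint for different components. Therefore no two cycles of the moral graph share an edge, and its treewidth is at most 2.

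Let $K$ be the image of this moral graph under $f$, with the other nodes of $N$ isolated. Since $P$ is a product of functions of complete sets of $K$, it is $K$-Markovian. Deleting the $j$ double nodes from $K$ leaves a graph of treewidth at most 2. So the treewidth of $K$ is at most $j+2$. □

CONSEQUENCE 3.1. *If all complexes of $G$ have degree at most 2, then $t$ is represented in $G$ iff no path from $a$ to $b$ is active.*

PROOF. If $t$ is not represented, the unfolding from Lemma 3.1 is a subgraph of $G$. It contains an active trail by Lemma 2.1. A trail never returns immediately along an edge, so a trail in a tree is a path. The other direction follows from Lemma 2.1. □

## 4. Witnesses of large width

### 4.1. The chain graph of a pair of networks

A *network* is a connected loopless multigraph with two distinct terminals. A *terminal path* is a path between the terminals. A *pair* $\Gamma=(\Gamma_1,\Gamma_2)$ consists of two networks on disjoint vertex sets $V_1,V_2$ whose edges are indexed bijectively by the same set $E$ of *labels*.

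To *substitute* a pair $\Pi$ into $\Gamma$, take a new copy of $\Pi$ for each label $e$. For $i=1,2$, replace the edge $e$ of $\Gamma_i$ by the $i$-th network of that copy, identifying its terminals with the ends of the edge. A terminal path of a resulting network consists of a terminal path of $\Gamma_i$ together with a terminal path in each copy along it.

Let $\Gamma_1$ have terminals $a,a'$, let $\Gamma_2$ have terminals $b',b$, and let $L\ge1$. We define a CG $G_L(\Gamma)$. Start with the nodes $V_1V_2$ and add a node $z$ with arrows $a'\to z\leftarrow b'$. For each label $e$, with ends $p,q$ in $\Gamma_1$ and $p',q'$ in $\Gamma_2$, add its *own nodes* $c,c',g,g',d^1,\dots,d^L$ and the edges of two *strands*:
$$p\to c-d^1-\cdots-d^L-c'\leftarrow q \qquad\text{(first strand)},$$
$$p'\to g\leftarrow d^1-\cdots-d^L\to g'\leftarrow q' \qquad\text{(second strand)}.$$
The strands share the nodes $d^i$ and the lines between them. Let $Z$ consist of $z$ and the nodes $c,c',g,g'$ of all labels, and put $t=\langle a,b|Z\rangle$.

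Given terminal paths $\pi_1,\pi_2$ of $\Gamma_1,\Gamma_2$, let $\rho(\pi_1,\pi_2)$ be the route which follows the first strands along $\pi_1$, passes through $z$, and follows the second strands along $\pi_2$. Its hit sections are exactly its head-to-head sections. So it is active in the subgraph formed by its edges, and $t$ is not represented. It is a path iff $\pi_1$ and $\pi_2$ have no common label.

LEMMA 4.1. *Every active route from $a$ to $b$ in $G_L(\Gamma)$ visits all nodes of some $\rho(\pi_1,\pi_2)$. If it is a path, then $\pi_1,\pi_2$ can be chosen without a common label.*

PROOF. Consider a section in the component of a label. Its only possible tail-terminals are $d^1$ and $d^L$, and every slide to these nodes is hit at $c$ or $c'$. So a section with a tail-terminal is free. It then has no head-terminal, since arrows enter the component only at $c$ and $c'$.

Cut the route at all occurrences of nodes of $V_1V_2$. The interior of a piece is either $z$ or consists of own nodes of one label. By the previous paragraph, a piece entering such a component from $V_1$ leaves it directly to $V_1$. Hence only the pieces through $z$ join $V_1$ to $V_2$.

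A piece with distinct ends in $V_1$ visits a whole first strand, and a piece with distinct ends in $V_2$ visits a whole second strand. The pieces before the first passage to $V_2$ therefore supply $\pi_1$, and those after the last such passage supply $\pi_2$. A common label would make the route visit its node $d^1$ twice. □

### 4.2. Live cells

For the rest of this section $L=1$, and we write $d$ or $d_e$ for the node $d^1$ of the label $e$. The complexes of $G_1(\Gamma)$ have degree 1 or 3, and its inner nodes are the nodes $d_e$. Every node has at most seven ancestors.

Each label has a *long cell* $\{p,c,d,c',q\}$ with *ends* $p,q$. It also has two *short cells*: $\{p',g,d\}$ with ends $p',d$, and $\{d,g',q'\}$ with ends $d,q'$.

Fix any witness $P$ for $t$, not necessarily strictly positive. The ends of a cell have disjoint sets of ancestors and are thus independent. Call a cell *dead* if its ends are also independent given its nodes in $Z$, and *live* otherwise.

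LEMMA 4.2. *There are terminal paths $\pi_1,\pi_2$ such that all long cells along $\pi_1$ and all short cells along $\pi_2$ are live.*

PROOF. Discard the states of probability zero of each variable. Fix a configuration $x_Z$ of positive probability given which $a$ and $b$ are dependent. The Markov property gives $d\perp\!\!\!\perp pq\mid cc'$ for every label. Writing nodes for their values, we obtain
$$P(x)=P(z|a',b')\prod_{v\in V_1V_2}P(v)\ \prod_{e\in E}P(c,c'|p,q)\,P(d|c,c')\,P(g|p',d)\,P(g'|d,q').$$
All the conditioning events here have positive probability.

A cell with ends $u,v$, whose nodes in $Z$ form the set $W$, contributes the factor $P(x_W|x_u,x_v)$. If the cell is dead, this factor equals
$$P(x_W)\cdot\frac{P(x_u|x_W)}{P(x_u)}\cdot\frac{P(x_v|x_W)}{P(x_v)} .$$
Thus, given $x_Z$, the distribution is a product of functions of single variables, a function of $a',b'$, and functions of the two ends of live cells. Since $a$ and $b$ are dependent, they are connected by a sequence of these two-element sets. Such a sequence yields the required paths. □

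LEMMA 4.3. *A live cell cannot be divided into two nonempty independent sets.*

PROOF. Suppose that a cell is divided into nonempty independent sets $A$ and $B$. We show that it is dead. This is clear if its ends lie in different sets, so let both ends lie in $A$. For a short cell, the three variables are then mutually independent.

A long cell is ancestral, and its moral graph is the cycle $p,c,d,c',q$. If $c\in B$, then $c\perp\!\!\!\perp pq$ and $p\perp\!\!\!\perp q$ give $p\perp\!\!\!\perp cq$. The Markov property gives $p\perp\!\!\!\perp dc'\mid cq$. Hence $p$ is independent of the rest of the cell, and the cell is dead. The case $c'\in B$ is symmetric.

In the remaining case $B=\{d\}$. The represented statements $c\perp\!\!\!\perp c'q\mid pd$ and $c'\perp\!\!\!\perp cp\mid qd$ then reduce to
$$c\perp\!\!\!\perp c'q\mid p,\qquad c'\perp\!\!\!\perp cp\mid q .$$
The first of these and $p\perp\!\!\!\perp q$ give $pc\perp\!\!\!\perp q$. The second then gives $pc\perp\!\!\!\perp qc'$, so the cell is dead. □

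### 4.3. Main lemma

Suppose that both networks of a pair are single paths between their terminals. Such a pair amounts to two linear orders of its $m$ labels. A *change* of a set $F$ of labels in one of the orders is a couple of consecutive labels of which exactly one lies in $F$. The pair is *scrambled* if every $F$ with $m/4\le|F|\le3m/4$ has more than $m/20$ changes in at least one of the orders.

LEMMA 4.4. *A scrambled pair exists for every $m\ge40$.*

PROOF. Let $\mathsf H$ be the binary entropy function. In a fixed order, the number of sets with at most $m/20$ changes is at most
$$2\sum_{i\le m/20}\binom mi\le2^{\mathsf H(1/20)m+1}\le2^{0.29m+1}.$$
A uniformly random permutation maps a given set of size $j\in[m/4,3m/4]$ onto another given set with probability at most
$$\binom mj^{-1}\le(m+1)2^{-\mathsf H(1/4)m}\le(m+1)2^{-0.81m}.$$
So a random second order fails with probability at most $4(m+1)2^{-0.23m}<1$. □

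The reduction in Section 5 needs a pair which can be constructed deterministically. Call a pair of paths with $m$ labels *$\gamma$-scrambled* if it has a set $M$ of at least four *marked* labels with the following property: every set $F$ of labels containing between a quarter and three quarters of $M$ has at least $\gamma m$ changes in one of the orders. A scrambled pair is $1/20$-scrambled with all labels marked.

LEMMA 4.5. *For every $k\ge2$, the row-by-row and column-by-column orders of a $k\times k$ array form a $1/(8k)$-scrambled pair.*

PROOF. Mark all labels and let $k^2/4\le|F|\le3k^2/4$. Call a row or column mixed if it meets both $F$ and its complement. Every mixed row or column contributes a change to the corresponding order. So it suffices to find $k/8$ mixed rows or $k/8$ mixed columns.

If there were fewer of both, then unmixed rows and unmixed columns would exist. Since each of the former meets each of the latter, they would all lie on the same side of $F$. The other side would have fewer than $k^2/64$ elements, a contradiction. □

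LEMMA 4.6. *Let $\Delta$ be a pair in which every terminal path of $\Delta_1$ shares a label with every terminal path of $\Delta_2$. Let $\Gamma$ be obtained by substituting into $\Delta$ a $\gamma$-scrambled pair with $m$ labels. Let $P$ be any witness for $t$ in $G_1(\Gamma)$.*

*(i) The width of $P$ is at least $\gamma m/70-1$.*

*(ii) Suppose that $P$ is a marginal of a discrete $K$-Markovian distribution, where $K$ is an UG over a superset of $N$. Then every tree decomposition of $K$ has a bag with at least $2^{\gamma m/10}$ joint configurations.*

PROOF. By Lemma 4.2 and the assumption on $\Delta$, all cells of some copy of the substituted pair are live. We consider only the labels of this copy, and we mark the nodes $d_e$ of its marked labels.

Take $K$ and a tree decomposition as in (ii); for (i), let $K$ be over $N$. Lemma 2.3 gives a bag $S$ and two sets $A',B'$ separated by it. Extend $A'\cap N$ and $B'\cap N$ to a partition $A,B$ of $N$, assigning each marked node of $S$ in turn to the side with fewer marked nodes. Each side then contains at most three quarters of the marked nodes.

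The set $\{e: d_e\in A\}$ therefore has at least $\gamma m$ changes in one of the orders. The two labels of a change share a vertex of the corresponding network. This vertex lies on the side opposite to one of their two nodes $d$. Hence one of the two labels has a cell meeting both $A$ and $B$. A label takes part in at most two changes of this order, so at least $\gamma m/2$ labels have such a cell.

Let $N_e$ consist of the own nodes of $e$ and its four ends. This set is ancestral and meets at most four other sets $N_{e'}$ of the copy. Thus we can select $k\ge\gamma m/10$ labels with pairwise disjoint sets $N_e$, each containing a live cell $D_e$ which meets both $A$ and $B$. These cells are mutually independent. By Lemma 4.3, the sets $D_e\cap A$ and $D_e\cap B$ are dependent.

For (i), suppose that $7|S|<k$. Then $\mathrm{an}(S)$ misses one of the selected sets $N_e$, so $D_e$ is disjoint from $S$ and independent of it. The graph $K$ gives $D_e\cap A\perp\!\!\!\perp D_e\cap B\mid S$. Hence these two sets are independent, a contradiction. So $|S|\ge k/7$, which proves (i).

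For (ii), regard $P(x_A,x_B)$ as a matrix. Conditioning on $S$ writes it as a sum of matrices of rank at most one, with one term for each configuration of $S$. On the other hand, the marginal on the selected cells is obtained from this matrix by adding up rows and adding up columns. That marginal is a Kronecker product of $k$ matrices of rank at least 2. Therefore $S$ has at least $2^k$ configurations. □

## 5. Finding simple witnesses

### 5.1. Width

LEMMA 5.1. *From a formula in conjunctive normal form with $r$ occurrences of literals, in which every variable occurs with both signs, and a $\gamma$-scrambled pair with $m$ labels, one can construct in polynomial time a CG with at most $7rm+3$ nodes and an unrepresented triplet $t$ with the following properties. All components have at most three nodes.*

- *If the formula is satisfiable, then there are an active path from $a$ to $b$ and a strictly positive binary witness of width at most 2.*
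- *Otherwise there is no active path from $a$ to $b$, and every witness has width at least $\gamma m/70-1$.*

PROOF. We may assume that no clause is empty. Take the occurrences of literals as labels. The network $\Delta_1$ has one stage for each variable, and the stages are joined in series. A stage consists of two parallel paths, formed by the positive and by the negative occurrences of the variable. The network $\Delta_2$ has one stage for each clause, consisting of the occurrences in that clause as parallel edges.

A terminal path of $\Delta_1$ lists the false occurrences under a truth assignment. A terminal path of $\Delta_2$ selects one occurrence in each clause. So terminal paths without a common label exist iff the formula is satisfiable.

Substitute the given pair into $\Delta$ to obtain $\Gamma$, and take $G_1(\Gamma)$. Each network of $\Gamma$ has at most $rm+1$ vertices, which gives the bound on the number of nodes. In the satisfiable case some $\rho(\pi_1,\pi_2)$ is an active path. It is an unfolding without double nodes, and Lemma 3.2 applies. In the other case apply Lemmas 4.1 and 4.6. □

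Lemma 4.5 already gives a polynomial gap here. To obtain an almost linear gap we use explicit expanders. The known fact we need is the following [18]: there are constants $D$ and $\eta>0$ such that, for every $k$, one can construct in time polynomial in $k$ a connected graph on $k^2$ vertices, of maximum degree at most $D$, in which every set $X$ of at most half of the vertices is left by at least $\eta|X|$ edges.

LEMMA 5.2. *There is $\gamma>0$ such that, for every $k\ge2$, a $\gamma$-scrambled pair with between $k^2$ and $Dk^2$ labels can be constructed in time polynomial in $k$.*

PROOF. Double every edge of the above graph and take a closed Euler tour. Let the labels be the $m$ positions of the tour, so that $k^2\le m\le Dk^2$. The first order is the order of the tour, cut at one step. Every original edge still joins two consecutive positions. In the second order, list the positions belonging to the same vertex consecutively. Mark one position for each vertex.

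Let $F$ contain between a quarter and three quarters of the marked positions, and let $X$ be the corresponding set of vertices. At least $\eta k^2/4$ edges leave $X$. Let $c_1,c_2$ be the numbers of changes of $F$ in the two orders. At most $c_2$ vertices have positions both inside and outside $F$. An edge which leaves $X$ and is incident with no such vertex gives a change in the first order. Hence $c_1+Dc_2\ge\eta k^2/4$, and $\gamma=\eta/(4D(D+1))$ works. □

### 5.2. Size

LEMMA 5.3. *The number $s(G,t)$ is the least cardinality of a set $U\supset\{a,b\}$ such that $\langle a,b|Z\cap U\rangle$ is not represented in $G_U$. Every such $U$ yields a strictly positive binary witness whose variables outside $U$ are idle.*

PROOF. Given $U$, take a strictly positive binary witness in $G_U$ and add independent fair bits. The result is $G$-Markovian by Lemma 2.2.

Conversely, let $U$ be the set of non-idle variables of a strictly positive witness $P$. Then $P$ is the product of its marginal $P^U$ and the marginals of the idle variables. Hence $a,b\in U$, and $P^U$ violates $\langle a,b|Z\cap U\rangle$.

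Fix the values of the idle variables in the factorization of Lemma 2.2. Up to a constant, the factor of a component $C$ becomes $P^U(x_{C\cap U}|x_{\mathrm{pa}(C)\cap U})$. This is a normalized product of functions of families of $G_U$, so it splits over the components of $G_U$ contained in $C$. Thus $P^U$ is $G_U$-Markovian, and the triplet is not represented in $G_U$. □

LEMMA 5.4. *Let $G$ have $m$ inner nodes and put $s=s(G,t)$. A set $U$ as in Lemma 5.3 with $|U|\le s+\min(s,m)$ can be found in polynomial time.*

PROOF. The *depth* of a node is the least number of edges of a descending path from it to $Z$, possibly zero or infinite. Define the *cost* of an admissible route from $a$ to $b$ as follows. Each position costs 1, unless it repeats the node two positions earlier. Each head-to-head section costs in addition the least depth of its nodes. A route of finite cost, together with shortest downroutes, covers a set $U$ as in Lemma 5.3, and $|U|$ is at most the cost.

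Apply Summary 3.1 to an optimal induced subgraph, which has $s$ nodes. Its inner nodes are inner in $G$. By (b)–(d), the cost of the resulting route counts every node at most once, except for inner nodes, which are counted at most twice. So the least cost is at most $s+\min(s,m)$.

A route of least cost is found by a shortest path computation. Its states record the last two nodes and one of three modes:

1. the current section began with a tail-terminal;
2. it began with a head-terminal, and no depth has been paid;
3. it began with a head-terminal, and a depth has been paid.

A line preserves the mode. A forward arrow is allowed in modes 1 and 2 and leads to mode 2. A backward arrow is allowed in modes 1 and 3 and leads to mode 1. One may switch from mode 2 to mode 3 by paying the depth of the current node. At a node of $Z$, mode 1 is forbidden and the switch from mode 2 is compulsory. The computation starts at $a$ in mode 1 and ends at $b$ in mode 1 or 2. These rules generate exactly the admissible routes, with one payment in each head-to-head section. □

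For the matching lower bound we use a theorem of Petrank [15] on three-dimensional matching. An instance is a set of triples in $X_1\times X_2\times X_3$, where the $X_i$ are disjoint sets of $q$ elements each. There is a constant $\delta>0$ for which it is NP-hard to distinguish instances having $q$ disjoint triples from instances having at most $(1-\delta)q$ disjoint triples.

LEMMA 5.5. *For every $\varepsilon\in(0,1)$, it is NP-hard to approximate $s(G,t)$ within the factor $2-\varepsilon$.*

PROOF. We may assume that every element lies in a triple. Give each triple $\tau$ two labels $(\tau,2)$ and $(\tau,3)$, and define two networks by joining stages in series.

- $\Gamma_1$ has a stage for each $x\in X_1$. It consists of parallel paths $(\tau,2),(\tau,3)$, one for each triple $\tau$ containing $x$.
- $\Gamma_2$ has a stage for each $x\in X_i$, $i=2,3$. It consists of parallel edges $(\tau,i)$, one for each triple $\tau$ containing $x$.

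All terminal paths have $\ell=2q$ edges. A system of $q$ disjoint triples gives two terminal paths with the same labels. In general, the triples having both labels on both of two given terminal paths are disjoint. So in the negative case the two paths share at most $q+(1-\delta)q=\theta\ell$ labels, where $\theta=1-\delta/2$.

Put $\Gamma^{(1)}=\Gamma$, and obtain $\Gamma^{(j+1)}$ by substituting $\Gamma^{(j)}$ into $\Gamma$. By induction, all terminal paths of $\Gamma^{(j)}$ have $\ell^j$ edges. In the positive case the two networks have terminal paths with the same labels. In the negative case their terminal paths share at most $\theta^j\ell^j$ labels.

Let $G=G_L(\Gamma^{(j)})$. In the positive case, counting the nodes of $\rho(\pi_1,\pi_2)$ and using Lemma 5.3 gives
$$s(G,t)\le(L+6)\ell^j+3\le(L+9)\ell^j .$$
In the negative case, Lemmas 4.1 and 5.3 give
$$s(G,t)\ge L(2-\theta^j)\ell^j .$$
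For sufficiently large constants $j$ and $L$ the ratio of these bounds exceeds $2-\varepsilon$, and the construction takes polynomial time. □

## 6. Appendix

### 6.1. The extremal route

We prove Summary 3.1. Since $t$ is not represented, the moral graph of $G_{\mathrm{an}(abZ)}$ contains a free path from $a$ to $b$. Replace each edge added by moralization by a passage through the component which caused it. All newly inserted nodes lie in head-to-head sections, so this gives an admissible route inside $\mathrm{an}(abZ)$.

Among the admissible routes from $a$ to $b$ inside $\mathrm{an}(abZ)$, choose $\rho$ with the fewest head-to-head sections and, subject to this, with the fewest edges. The choice is symmetric under reversal of the route.

The *word* of a route is the sequence of the directions $\to$, $\leftarrow$ of its arrows. Head-to-head sections correspond to *turns* of the word, that is, to places where $\to$ is immediately followed by $\leftarrow$. Deleting letters never increases the number of turns. Consequently, no modification of $\rho$ can yield a shorter admissible route inside $\mathrm{an}(abZ)$ whose word is a subsequence of the original word.

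### 6.2. Repeated nodes

OBSERVATION 6.1. *Every head-to-head section of $\rho$ forms a complex with its adjoining arrows. Different head-to-head sections lie in different components.*

PROOF. Consider $p\to u_1-\cdots-u_k\leftarrow q$. The sections containing these occurrences of $p$ and $q$ have tail-terminals and are therefore free. If $p=q$, or if $p$ and $q$ are adjacent, replace the subroute by that node or that edge. The modified sections are free, the word loses letters, and the route becomes shorter, which is impossible.

A repeated node among the $u_i$, or an additional edge between them, would allow us to shorten the section and keep it head-to-head. So would an additional edge joining $p$ or $q$ to some $u_i$, since such an edge must point to $u_i$. Thus we have a complex.

If two head-to-head sections lay in one component, we could join the first node of the earlier one to the last node of the later one by lines. This would reduce the number of head-to-head sections. □

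OBSERVATION 6.2. *Of any two occurrences of a node in $\rho$, one lies in a hit section and the other in a section which is not head-to-head. In particular, no node occurs three times.*

PROOF. By Observation 6.1 the occurrences cannot both lie in head-to-head sections. If both lay in free sections, deleting the closed subroute between them would give a shorter admissible route whose word is a subsequence of the original one. □

OBSERVATION 6.3. *If a node $u$ occurs twice and is not inner, then its occurrences are the ends of a subroute $u\leftarrow p\to u$.*

PROOF. One occurrence is an end of the region of a complex. By symmetry, let it be the first node of that section, preceded by the arrow $p\to u$. The other occurrence lies in a free section $\alpha$.

If $\alpha$ comes later, delete the closed subroute between the occurrences. The new section is a final part of $\alpha$ and is free. This contradicts the choice of $\rho$.

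So $\alpha$ comes earlier. The subroute from $u$ in $\alpha$ to $p$ contains a backward arrow, since otherwise it would form a closed descending route with $p\to u$. Replace this subroute by the single arrow $u\leftarrow p$. The modified sections are an initial part of $\alpha$ and the node $p$, and both are free. The new word is a subsequence of the old one. Hence the subroute was already this single arrow. □

### 6.3. Downroutes

For each free head-to-head section $\sigma$, choose a shortest descending path $\delta_\sigma$ from $\sigma$ to $abZ$. Only its first node lies in $\sigma$, and only its last node lies in $abZ$. By Observation 6.2 the nodes of $\sigma$ occur nowhere else in $\rho$. In particular, the first node of $\delta_\sigma$ is neither $a$ nor $b$. The next two observations are analogues of Observations 6.9 and 6.10 in [17].

OBSERVATION 6.4. *The path $\delta_\sigma$ meets $\rho$ only in its first node. Consequently it ends in $Z$.*

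PROOF. Let $w$ be its first node, and suppose that $v$ is its next node on $\rho$. By symmetry, let $v$ occur in a section $\beta$ after $\sigma$. Follow $\rho$ to $w$, then $\delta_\sigma$ to $v$, and then $\rho$ again.

Among the modified sections, only the one containing $v$ can be hit, and it begins with a head-terminal. If it is hit, then $\beta$ is hit, so it also ends with a head-terminal. Thus the new route is admissible.

Let $x$ be the direction of the arrow following $\beta$, if there is one. Starting with the arrow entering $\sigma$, the affected part of the old word has the form $\to\,\leftarrow\,\omega\,x$ for some word $\omega$. In the new word it has the form $\to\cdots\to x$. If $x$ is not $\leftarrow$, a turn has been lost.

If $x$ is $\leftarrow$, then $\omega$ contains $\to$. Otherwise the part of $\rho$ from $v$ back to $w$ would be descending and would contain an arrow, and $\delta_\sigma$ would close it. So at least two turns have been replaced by one. In both cases the choice of $\rho$ is contradicted. □

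OBSERVATION 6.5. *The paths $\delta_\sigma$ are pairwise disjoint.*

PROOF. Suppose that $\sigma$ precedes $\sigma'$ and that their paths share a node $v$. Follow $\rho$ to the first node of $\delta_\sigma$, descend to $v$, follow $\delta_{\sigma'}$ backwards to its first node, and continue along $\rho$. Exactly one of the modified sections is head-to-head, namely the one containing $v$, and the others are free. The new route is admissible and has fewer head-to-head sections, a contradiction. □

Observations 6.1–6.3 give conditions (a)–(c) of Summary 3.1, and Observations 6.4 and 6.5 give (d).

## 7. Conclusions

### 7.1. Main results

THEOREM 7.1 (width of witnesses).

*(i) Let $G$ be a CG with $m$ inner nodes. Every triplet not represented in $G$ is violated by a strictly positive $G$-Markovian distribution of width at most $m+2$, with at most four states at inner nodes and two states elsewhere.*

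*(ii) For every $m\ge40$ there are a CG and an unrepresented elementary triplet with the following properties. The graph has $7m+3$ nodes, exactly $m$ of them inner. Every node is adjacent to at most four others, and every component has at most three nodes. Every witness, on any finite state spaces and with zeros allowed, has width at least $m/1400-1$. If a witness is a marginal of a discrete distribution Markovian with respect to an UG, then every tree decomposition of that UG has a bag with at least $2^{m/200}$ joint configurations.*

PROOF. Part (i) follows from Lemmas 3.1 and 3.2. For (ii), take $G_1(\Gamma)$ with $\Gamma$ from Lemma 4.4. Apply Lemma 4.6 with $\gamma=1/20$, where each network of $\Delta$ is a single edge. □

THEOREM 7.2 (recognition of small width). *Consider CGs with $n$ nodes and components of at most three nodes, together with unrepresented elementary triplets $\langle a,b|Z\rangle$.*

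*(i) For every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish the case in which some strictly positive binary witness has width at most 2 from the case in which every witness has width at least $n^{1-\varepsilon}$.*

*(ii) It is NP-complete to decide whether there is an active path from $a$ to $b$.*

PROOF. Satisfiability remains NP-hard when every variable occurs with both signs and the number $r$ of occurrences exceeds any given constant. Choose an integer $j$ with $(2j+1)(1-\varepsilon)<2j$. Apply Lemma 5.1 to the pair given by Lemma 5.2 for $k=r^j$. Then $n=O(r^{2j+1})$, while in the unsatisfiable case every witness has width $\Omega(r^{2j})$. This exceeds $n^{1-\varepsilon}$ for large $r$, which proves (i).

The same reduction gives the hardness in (ii). Whether a given path is active can be checked in polynomial time. □

THEOREM 7.3 (size of witnesses). *For unrepresented elementary triplets, the least size of a strictly positive witness can be approximated in polynomial time within the factor 2. It can be computed exactly in polynomial time if all complexes have degree at most 2. For general CGs no constant factor below 2 is attainable in polynomial time unless* P = NP.

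PROOF. Combine Lemmas 5.3, 5.4 and 5.5. □

### 7.2. Discussion

Suppose that one assumes the Markov property of a CG and, for computational reasons, also assumes that the distribution has width at most $k$, for a fixed $k\ge2$. If all complexes have degree at most 2, the second assumption forces no further independency statement. In general it does force further statements, even though no particular junction tree has been specified. By Theorem 7.2, recognizing these statements is coNP-hard.

The same loss of completeness occurs if the distribution is required to have a planar Markov network, or one excluding any fixed minor. Such graphs have treewidth $O(\sqrt n)$ [1], so for large $m$ they support no witness in Theorem 7.1(ii).

Thus the cycles met in [17] cannot be avoided by a different completeness proof. Nor does it help to pass to a Markov equivalent CG, which has the same witnesses. Note, however, that Theorem 7.1(ii) concerns the worst case. A particular graph may have many inner nodes and still admit simple witnesses for all unrepresented triplets.

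### 7.3. Open questions

The largest necessary width for $m$ inner nodes lies between $m/1400-1$ and $m+2$. We have not tried to optimize the constants, and the correct asymptotic value is unknown to us.

Consequence 3.1 gives a sufficient condition for c-separation to be testable on paths for all triplets. It would be useful to characterize the CGs with this property.

Finally, we have shown that deciding the existence of a witness of width at most $k$ is NP-hard for every fixed $k\ge2$. We do not know whether this problem belongs to NP. A positive answer might take the form of a complete graphical criterion for Markovian distributions of bounded width.
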